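# Variance Reduction for the Generalized Likelihood Ratio Method by Splitting: Bounds for Convex Performances with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio (GLR) method and conditional Monte Carlo give unbiased density estimators. We study how small their variance can be made in a large model. On an explicit network with $n$ exponential activities, every such estimator that differentiates or integrates over a fixed set of $k$ durations has relative second moment of order at least $\sqrt{n/(k+1)}$, averaged over the interquartile range. We then combine GLR with a splitting scheme that applies when the performance is convex and the inputs are log-concave. On every acyclic network with exponential or lognormal durations whose parameters lie in a fixed compact set, the resulting unbiased estimator reduces the same quantity to $O(\log^3 n)$, using $O(\log^4 n)$ simulation runs in expectation. A second lower bound shows that, for methods that access the model by evaluating it, our general variance–cost bound is optimal up to logarithmic factors.

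## 1 Introduction

A simulation model turns random inputs $X=(X_1,\dots,X_n)$ into an output $T(X)$, such as the completion time of a project or the waiting time of a customer. Likelihood-based calibration, confidence intervals for quantiles and quantile sensitivities all require the output density $f$, the derivative of
$$F(z)=\mathbb E[\mathbf 1\{T(X)\le z\}].$$
The indicator cannot be differentiated pathwise. The finite difference $\epsilon^{-1}\mathbf 1\{z-\epsilon<T\le z\}$ is biased, and its variance is about $f(z)/\epsilon$.

Two methods remove the bias. The generalized likelihood ratio (GLR) method [16] integrates by parts in selected inputs. Smoothed perturbation analysis (SPA) integrates out selected inputs and returns a conditional density [7], [12]. Peng, Fu, Hu, L'Ecuyer and Tuffin [15] combine GLR with conditional Monte Carlo (CMC) and randomized quasi-Monte Carlo (RQMC). They report substantial gains on small models and observe that the variance depends strongly on the inputs selected.

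This raises the question of how far the variance can be reduced in a large model. If $T$ is spread over a range of length $\sigma$, its density is typically of order $1/\sigma$, and one would like a variance of order $1/\sigma^2$. A few inputs, or one fixed direction in the input space, may account for very little of that spread. Shape-constrained estimators built from independent outputs do not depend on the model size, but their mean squared error from $m$ runs is typically of order $m^{-2/3}$ [17].

We prove three results.

- For a convex performance with log-concave inputs, splitting converts a GLR estimator into an unbiased estimator whose variance times expected number of runs is $O(\sigma^{-2}\log^6M)$. Here $M$ is a crude bound involving moments of the inputs, the gradient and the original estimator (Theorem 2). It is polynomial in $n$ in our applications.
- GLR and CMC alone cannot achieve this. On an explicit network, their relative variance is polynomial in $n$ unless the set of selected durations has size $n^{1-o(1)}$ (Theorem 3).
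- In general, no method based on $m$ evaluations of $T$ can guarantee a mean squared error of smaller order than $1/(m\sigma^2)$ under our conditions (Theorem 4).

Splitting is a classical tool for rare events [9], [1]. Its known polylogarithmic cost bounds assume a suitable importance function or exact sampling from the intermediate rare events [10]. The closest construction to ours is the path branching of Giles and Haji-Ali [8], which uses the nondegeneracy of a diffusion to control the remaining randomness. Volume algorithms use convexity, as we do, but need polynomially many evaluations in the dimension [3].

Our scheme reveals the input gradually through Gaussian noise, which is Eldan's stochastic localization [5], [4]. It estimates the importance function by a short pilot simulation at each branching. The main new step is to show that convexity makes this crude estimate sufficient. We know of no earlier polylogarithmic guarantee for unbiased density estimation on general activity networks.

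Section 2 gives the setting and Section 3 constructs the estimator. Section 4 treats activity networks and a queue, and Section 5 gives the lower bounds. Section 6 concludes. The proofs are in the appendix.

## 2 Generalized Likelihood Ratio Method

Fix a level $z$, a scale $\sigma>0$ and a measurable function $h$ with $|h|\le1$. We estimate $D(z)$, where
$$D(y)\,dy=\mathbb E[h(X)\mathbf 1\{T(X)\in dy\}].$$
For $h\equiv1$ this is the density $f$. If $T$ depends on a parameter $\theta$ and $h=-\partial_\theta T$, then $D$ is the distribution sensitivity $\partial F/\partial\theta$ under the conditions of [11].

The following conditions involve numbers $\alpha\in(0,1)$, $s>0$ and $M\ge2$.

**(A.1)** The vector $X$ has a log-concave density on $\mathbb R^n$, and $T:\mathbb R^n\to\mathbb R$ is convex.

**(A.2)** $F(z-2\sigma)\ge\alpha$.

**(A.3)** $\mathbb E|X-\mathbb EX|^2\le s^2$ and $\mathbb E|\nabla T(X)|^2\le(M\sigma/s)^2$.

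**(A.4)** A jointly measurable family of estimators $G(y)$ is available such that, for $y\in[z-\sigma,z]$,
$$\mathbb EG(y)=D(y),\qquad \mathbb E\big(G(z)-G(y)\big)^2\le\frac{M^2}{\sigma^2}\sqrt{\frac{z-y}{\sigma}}.$$

Write $a=\log(1/\alpha)$. Unless stated otherwise, $C$ denotes a constant depending only on $\alpha$.

**Remark 1.** Condition (A.2) fixes the scale: $2\sigma$ is at most the distance from $z$ down to the $\alpha$-quantile. Together with (A.1), it gives $f\le a/\sigma$ on $[z-\sigma,\infty)$; see Lemma 1. Conditions (A.3) and (A.4) may be verified very loosely, since the cost depends only on $\log M$.

**Example 1.** A GLR density estimator without boundary terms has the form $G(y)=\mathbf 1\{T\le y\}w$ [15, equation (3)]. By Remark 1 and the Cauchy–Schwarz inequality, it satisfies (A.4) when $M\ge\sigma(a\,\mathbb Ew^4)^{1/4}$.

## 3 Variance Reduction

We first estimate a finite difference with a very small increment by splitting. GLR then corrects the remaining bias.

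### 3.1 Gradual Conditioning

Let $\mu$ be the law of $X$, let $\beta$ be an independent standard Brownian motion in $\mathbb R^n$, and put
$$\xi_t=tX+\beta_t.$$
Given the observations up to time $t$, the law of $X$ is $\mu_{t,\xi_t}$, where
$$\mu_{t,\xi}(dx)\propto\exp\big(\langle\xi,x\rangle-t|x|^2/2\big)\,\mu(dx).$$
The process $\xi_t$ is Markov. To advance it from $t$ to $t'$, draw $X'$ from $\mu_{t,\xi_t}$ and add $(t'-t)X'+\sqrt{t'-t}\,Z$, with $Z$ standard normal.

A *run* means one draw from some $\mu_{t,\xi}$ and one evaluation of $T$. Independent inputs remain independent under $\mu_{t,\xi}$. Normal, exponential and uniform inputs become normal or truncated normal, so for these a draw takes $O(n)$ expected operations.

### 3.2 Splitting

Fix $0<\epsilon\le\sigma$ and an integer $N\ge\max\{3,M,\sigma/\epsilon\}$. Set
$$L=\log N,\qquad K=\lceil9L^2\rceil,\qquad t_k=\frac{e^{k/L}}{Ns^2},\quad k=0,\dots,K.$$

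Start with one particle of generation 0. Its state is distributed as $\xi_{t_0}$, and its inherited intensity is $\nu^-=1$. A particle of generation $k\le K$, with state $\xi$ and inherited intensity $\nu^-$, performs the following steps with fresh random numbers.

1. Draw independently from $\mu_{t_k,\xi}$ until two draws satisfy $T\le z$, making at most $N$ draws.
2. If the second success occurs at draw $\tau\le N$, let $\Delta$ be the value of $z-T$ at that draw and set
$$\nu=\max\Big\{\frac1N,\ \frac{\sigma}{\tau(\Delta+\epsilon)}\Big\}.$$
Otherwise set $\nu=1/N$.
3. Create $\lfloor\nu/\nu^-+U\rfloor$ children, with $U$ uniform on $(0,1)$. Each child inherits $\nu$. If $k<K$, their states are independent transitions from $\xi$ to time $t_{k+1}$. If $k=K$, they are leaves, with states drawn independently from $\mu_{t_K,\xi}$.

A leaf with state $x$ and inherited intensity $\nu$ scores $h(x)\mathbf 1\{z-\epsilon<T(x)\le z\}/\nu$. Let $\widehat P_h$ be the sum of the scores, and write $P_\epsilon=\mathbb P(z-\epsilon<T\le z)$.

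**Theorem 1.** *The estimator $\widehat P_h$ is unbiased for $\mathbb E[h(X)\mathbf 1\{z-\epsilon<T\le z\}]$. Under (A.1)–(A.3), it uses at most $C\log^4N$ runs in expectation, and*
$$\mathbb E\widehat P_h^2\le C\log^2N\,\Big(\frac\epsilon\sigma P_\epsilon+\frac1N\Big).$$

The proof rests on two properties of $\nu$, which is a noisy estimate of $\sigma$ times the conditional density at $z$. Convexity keeps its harmonic mean from being too small, which controls the variance. Convexity also implies that particles near level $z$ rarely need long pilots, which controls the cost.

### 3.3 Removing the Bias

Take $\epsilon=\sigma M^{-8}$ and $N=\lceil M^{17}\rceil$. With an independent uniform variable $U$, define
$$\widehat D=\frac{\widehat P_h}{\epsilon}+G(z)-G(z-\epsilon U).\tag{1}$$
The last two terms use the same realization of $G$. Confining an integration-by-parts estimator to a small window in this way is a form of the localization in [6].

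**Theorem 2.** *Under (A.1)–(A.4), $\widehat D$ is unbiased for $D(z)$. It uses one realization of $G$ and at most $C\log^4M$ runs in expectation, and*
$$\mathbb E\widehat D^2\le\frac{C\log^2M}{\sigma^2}.$$
*If $h\equiv1$, then also*
$$\mathbb E\widehat D^2\le C\log^2M\,\Big(\frac{f(z)}\sigma+\frac1{M\sigma^2}\Big).\tag{2}$$

If $G$ costs a bounded number of runs, independent replications give mean squared error $O(\log^6M/(m\sigma^2))$ from an expected budget of $m\ge C\log^4M$ runs.

## 4 Applications

### 4.1 Stochastic Activity Network

Consider an acyclic network with $n\ge2$ arcs, each lying on a path from the source to the sink. The durations $Y_e$ are independent, and each is exponential or lognormal, as for the random activities in [15]. Let $T$ be the length of the longest path. We use $Y_e$ as the input for an exponential duration and $\log Y_e$ for a lognormal one. Then $T$ is a maximum of sums of convex functions, so (A.1) holds.

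Let $\mathcal C$ be the set of arcs leaving the source, and let $\rho_e$ be the density of $Y_e$. Every path uses exactly one arc of $\mathcal C$. Shifting these durations together gives the GLR estimator of [15] for this cut:
$$G(y)=\sum_{e\in\mathcal C}\Big[\rho_e(0+)\mathbf 1\{T_e\le y\}+(\log\rho_e)'(Y_e)\mathbf 1\{T\le y\}\Big],\qquad y>0.\tag{3}$$
Here $T_e$ is the completion time with $Y_e$ set to zero. One backward longest-path computation gives all the terms.

Let $q_u$ be the $u$-quantile of $T$. We measure a family of unbiased density estimators $\hat f$ by
$$\mathcal R(\hat f)=\int_{1/4}^{3/4}\frac{\mathbb E\hat f(q_u)^2}{f(q_u)^2}\,du.$$
Thus $\mathcal R-1/2$ is the relative variance integrated over the interquartile range.

**Corollary 1.** *Suppose the parameters of the durations lie in a fixed compact set. Let $z_0\in[q_{1/16},q_{1/8}]$. At each $z\in[q_{1/4},q_{3/4}]$, apply (1) to (3) with $h\equiv1$, $\sigma=(z-z_0)/2$, and suitable $s^2=O(n)$ and $M=O(n^2)$. The estimator is unbiased, uses $O(\log^4n)$ runs in expectation, and satisfies*
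$$\mathcal R(\widehat D)=O(\log^3n).$$
*The constants depend only on the parameter set.*

A preliminary sample of size $O(\log(1/\gamma))$ locates a suitable $z_0$ with probability $1-\gamma$. An inaccurate choice of the scale affects only efficiency, since $\widehat P_h$ is always unbiased.

### 4.2 Single-Server Queue

Consider an initially empty first-come-first-served queue with service times $S_i=\exp(\mu_1+\sigma_1X_i)$, where the $X_i$ are standard normal. Let the interarrival times $A_i$ be exponential with the same mean as the service times, and let all inputs be independent. The waiting time
$$W_n=\max_{1\le j\le n}\sum_{i=j}^{n-1}(S_i-A_{i+1})$$
is convex in the $X_i$ and $A_i$. The GLR density estimator in [15] is
$$G(y)=\mathbf 1\{W_n\le y\}w,\qquad w=-\frac{X_{n-1}+\sigma_1}{\sigma_1S_{n-1}},\qquad y>0.$$

Fix $\zeta>0$, and take $z=\zeta\sqrt n$ and $\sigma=z/4$. By Donsker's theorem, (A.2) holds for large $n$ with a fixed $\alpha$. Both moments in (A.3) are $O(n)$, and $\mathbb Ew^4$ is a finite constant, so we may take $M=O(\sqrt n)$.

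Theorem 2 gives variance $O(n^{-1}\log^2n)$ from $O(\log^4n)$ runs. The variance of $G(z)$ stays bounded away from zero, because $f(z)\to0$ while
$$\mathbb EG(z)^2\ge\mathbb P(W_{n-1}\le z/2)\,\mathbb E[w^2\mathbf 1\{S_{n-1}\le z/2\}].$$
This argument does not cover the lognormal interarrival times used in [15], which enter $W_n$ with the wrong sign for convexity.

## 5 Lower Bounds

### 5.1 GLR and Conditional Monte Carlo

Take $\ell\ge2$ stages in series, each consisting of $\ell$ parallel arcs with independent unit exponential durations. The network has $n=\ell^2$ arcs. Fix a set $S$ of $k$ arcs and write $Y_{-S}$ for the other durations. We consider two classes of density estimators.

**(i)** $G(y)$ is conditionally unbiased, given $Y_{-S}$, for the conditional density of $T$. This includes the unbiased GLR, conditional GLR and SPA estimators of [15], with or without boundary terms, whenever $S$ contains the selected inputs and the variables integrated out.

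**(ii)** $G(y)=\mathbb E[\mathbf 1\{T\le y\}w\mid Y_{-S}]$, where $w$ is any GLR weight for the vector $g$ of all path lengths. That is, $w$ is integrable and
$$\mathbb E[\varphi(g)w]=\frac{d}{d\theta}\mathbb E\varphi(g-\theta\mathbf 1)\Big|_{\theta=0}$$
for every bounded measurable $\varphi$. Here $w$ may use all $n$ inputs.

**Theorem 3.** *On this network, every estimator of class (i) or (ii) satisfies*
$$\mathcal R(G)\ge\frac1{256}\sqrt{\frac n{k+1}}.$$

Selecting a minimal cut and integrating out one more duration, as in [15], therefore leaves $\mathcal R$ of order at least $n^{1/4}$. Corollary 1 gives $O(\log^7n)$ even after multiplication by the expected number of runs. Theorem 3 concerns a single replication. It does not restrict the gains of RQMC as the sample size tends to infinity with $n$ fixed [14].

### 5.2 Arbitrary Methods Based on Evaluations

The next bound allows bias, adaptive sampling and dependent sample points.

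**Theorem 4.** *For every integer $m\ge1$, there is a finite family of performance functions, with a common input law and a common GLR weight, that satisfies (A.1)–(A.4) with $h\equiv1$, $\sigma=1/2$, $\alpha=1/4$ and $M=O(\sqrt m)$. Any randomized algorithm that accesses the unknown member only through evaluations, at most $m$ in expectation, has mean squared error for $f(z)$ at least $2^{-13}/m$ on some member.*

On this family, Theorem 2 gives $O(m^{-1}\log^6m)$ for large $m$.

**Remark 2.** Convexity cannot be dropped from Theorem 2. Let $X_1$ be uniform on $(0,1)$ and let $X_2$ be an independent standard normal variable. Fix a Lipschitz function $b:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to one on $[1/3,2/3]$. For a large integer $J$, put
$$T^{(0)}=-3+X_2/J,\qquad T^{(j)}=T^{(0)}+3b(JX_1-j+1),\quad j=1,\dots,J.$$
Conditions (A.2)–(A.4) hold with $z=0$, $\sigma=1$, $w=-JX_2$ and $M=O(J)$. The density at zero tends to zero for $T^{(0)}$ and exceeds $1/8$ for every other member. One evaluation distinguishes $T^{(0)}$ from at most one $T^{(j)}$, so a small constant error requires order $J$ evaluations.

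## 6 Conclusions

GLR and CMC can have polynomially large relative variance on activity networks. For convex performances with log-concave inputs, splitting makes the dependence on the quality of the original GLR estimator polylogarithmic. Only logarithmic factors separate the resulting general bound from the lower bound for evaluation-based methods. We do not claim that the powers of the logarithm are sharp. The constants are large, and we have not tested the estimator numerically.

## A Appendix

We use three published facts.

- **Prékopa's theorem [18].** Marginals of log-concave functions are log-concave.
- **The Brascamp–Lieb inequality [2].** If a probability density is $e^{-t|x|^2/2}$ times a log-concave function, then $\operatorname{Var}\psi\le t^{-1}\mathbb E|\nabla\psi|^2$ for locally Lipschitz $\psi$.
- **The localization equation [5], [4].** For a Borel set $E$, the process $p_t=\mu_{t,\xi_t}(E)$ is a continuous martingale with $d\langle p\rangle_t=|\operatorname{Cov}_t(\mathbf 1_E,X)|^2dt$. The subscript $t$ refers to $\mu_{t,\xi_t}$.

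Write $\delta=\epsilon/\sigma$ and $\eta=1/N$. Along a single trajectory $\xi_{t_0},\dots,\xi_{t_K},X$, define
$$F_k(y)=\mathbb P(T\le y\mid\xi_{t_k}),\qquad r_k=F_k(z),\qquad p_k=F_k(z)-F_k(z-\epsilon).$$
Generate $\nu_k$ from $\xi_{t_k}$ by steps 1 and 2, using independent pilots. Finally, put $\nu_{-1}=1$ and $p_{K+1}=\mathbf 1\{z-\epsilon<T(X)\le z\}$.

**Lemma 1.** *Each $F_k$ is log-concave. For $0<p\le1$ and $z-\sigma\le y<y'\le z$,*
$$\mathbb P(y<T\le y',\ r_k\le p)\le ap\,(y'-y)/\sigma.\tag{4}$$
*Moreover, $F$ is log-concave and is $a/\sigma$-Lipschitz on $[z-\sigma,\infty)$.*

*Proof.* The joint density of $(X,\xi_{t_k})$ is log-concave, and $\{(x,y):T(x)\le y\}$ is convex. Let $\pi$ be the density of $\xi_{t_k}$. By Prékopa's theorem, $\pi(\xi)$ and $\pi(\xi)F_k(y)$ are log-concave in $(\xi,y)$. This proves the first claim.

A minimum of log-concave functions is log-concave. A second application of Prékopa's theorem shows that
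$$H(y)=\mathbb E\min\{F_k(y),p\}=\int\min\{\pi(\xi)F_k(y),\,p\,\pi(\xi)\}\,d\xi$$
is log-concave. We have $H\le p$ and $H(z-2\sigma)\ge pF(z-2\sigma)\ge p\alpha$. Hence the slope of $\log H$ is at most $a/\sigma$ on $[z-\sigma,\infty)$, and $H$ is $ap/\sigma$-Lipschitz there.

The left side of (4) equals $\mathbb E[(F_k(y')-F_k(y))\mathbf 1\{r_k\le p\}]$, which is at most $H(y')-H(y)$. Taking $p=1$ gives $H=F$ and the last claim. ∎

The next lemma is a form of hypercontractivity. Its covariance estimate is of a kind standard in stochastic localization; see [13].

**Lemma 2.** *For a Borel set $E$, let $Q_t=\mu_{t,\xi_t}(E)+\eta$. Then $\operatorname{Var}Q_{t_0}\le\eta/4$. For $k<K$ and $j\in\{2,-1\}$,*
$$\mathbb E[Q_{t_{k+1}}^j\mid\xi_{t_k}]\le e^2Q_{t_k}^j.$$

*Proof.* By Cauchy–Schwarz, $\mathbb E|\operatorname{Cov}_t(\mathbf 1_E,X)|^2\le s^2/4$. Integrating over $[0,t_0]$ proves the first claim.

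By the Brascamp–Lieb inequality, every exponential tilt of $\mu_{t,\xi_t}$ has covariance at most $I/t$. Therefore
$$\mathbb E_te^{\langle\lambda,X-\mathbb E_tX\rangle}\le e^{|\lambda|^2/(2t)}.$$
Restrict the expectation to $E$, apply Jensen's inequality and optimize over $\lambda$. With $p=\mu_{t,\xi_t}(E)$, this gives
$$|\operatorname{Cov}_t(\mathbf 1_E,X)|^2\le\frac{2p^2\log(1/p)}t\le\frac{2LQ_t^2}t.$$
The second inequality is immediate for $p\ge\eta$. For $p<\eta$, it holds because $p^2\log(1/p)$ increases on $(0,\eta]$.

Both values of $j$ satisfy $j(j-1)/2=1$. By Itô's formula, the bounded process $Q_t^j$ has drift at most $2LQ_t^j/t$. Gronwall's inequality gives the factor $(t_{k+1}/t_k)^{2L}=e^2$. ∎

**Lemma 3.** *For $0\le k\le K$,*
$$p_k^2\,\mathbb E[\nu_k^{-1}\mid\xi_{t_k}]\le4\delta p_k+6\eta,\tag{5}$$
$$\mathbb E[\nu_k\mid\xi_{t_k}]\le\eta+\mathbb E\Big[\frac{\sigma\mathbf 1\{T\le z\}}{z-T+\epsilon}\,\Big|\,\xi_{t_k}\Big].\tag{6}$$

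*Proof.* Condition on $\xi_{t_k}$ and write $p=p_k$ and $r=r_k$, so that $p\le r$. The case $r=0$ is immediate. Otherwise, extend the pilot to an infinite sequence. The time $\tau$ of the second success is negative binomial, so
$$\mathbb E\tau=2/r,\qquad\mathbb E\tau^2\le6/r^2,\qquad\mathbb E[1/(\tau-1)]=r.$$
The variable $\Delta$ is independent of $\tau$ and has the law of $z-T$ given $T\le z$. Since $\nu_k\le\eta+\sigma/(\tau(\Delta+\epsilon))$, inequality (6) follows.

For (5), assume $p>0$. The function $\mathbb P(\Delta\ge x)=F_k(z-x)/r$ is log-concave. It equals one at zero and $1-p/r$ at $\epsilon$. Consequently,
$$\mathbb E\Delta\le\epsilon\sum_{i\ge0}\mathbb P(\Delta\ge i\epsilon)\le\epsilon\sum_{i\ge0}(1-p/r)^i=\epsilon r/p.$$
Also, $\nu_k^{-1}\le\tau(\Delta+\epsilon)/\sigma+N\mathbf 1\{\tau>N\}$. Thus
$$\mathbb E\nu_k^{-1}\le\frac2r\cdot\frac{2\epsilon r}{p\sigma}+\frac6{Nr^2},$$
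and multiplication by $p^2$ gives (5). ∎

**Proof of Theorem 1**

*Mean.* Consider a particle of generation $k$ with inherited intensity $\nu^-$. Given its pilot, its number of children $R$ has mean $\nu/\nu^-$. Backward induction shows that the expected total score of its descendants is
$$\mathbb E[h(X)\mathbf 1\{z-\epsilon<T\le z\}\mid\xi_{t_k}]/\nu^-.$$
At the root, this is unbiasedness.

*Second moment.* Since $|\widehat P_h|\le\widehat P_1$, take $h\equiv1$. Let $\Sigma$ be the total score below a particle and $\Sigma'$ that of one child. Randomized rounding gives $\mathbb E[R(R-1)]\le(\nu/\nu^-)^2$. Conditionally on the particle and its pilot, $\mathbb E\Sigma'=p_k/\nu$, and hence
$$\nu^-\,\mathbb E\Sigma^2\le\frac{p_k^2}{\nu^-}+\nu\,\mathbb E(\Sigma')^2.$$
Iterating down to the leaves yields
$$\mathbb E\widehat P_1^2\le\sum_{k=0}^{K+1}\mathbb E\frac{p_k^2}{\nu_{k-1}}.\tag{7}$$

By Lemmas 1 and 2, the first term is at most $P_\epsilon^2+\eta/4\le a\delta P_\epsilon+\eta/4$.

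Given $\xi_{t_k}$, the variables $\nu_k$ and $p_{k+1}$ are independent. For $k<K$, Lemma 2, inequality (5) and $\nu_k\ge\eta$ give
$$\mathbb E\frac{p_{k+1}^2}{\nu_k}\le e^2\,\mathbb E\frac{2p_k^2+2\eta^2}{\nu_k}\le e^2(8\delta P_\epsilon+14\eta).$$

The last term of (7) is
$$\mathbb E\frac{p_K}{\nu_K}\le4\delta P_\epsilon+6\eta+N\,\mathbb E[p_K(1-p_K)].$$
Let $T'$ be a conditionally independent copy of $T$ given $\xi_{t_K}$. Since $s^2t_K\ge N^8$, the Brascamp–Lieb inequality and (A.3) give
$$\mathbb E(T-T')^2\le2\,\mathbb E|\nabla T|^2/t_K\le2\sigma^2\eta^6.$$
If $T$ lies in $(z-\epsilon,z]$ and $T'$ does not, then either $T$ is within $\sigma\eta^2$ of an endpoint or $|T-T'|>\sigma\eta^2$. Lemma 1 and Markov's inequality show that
$$\mathbb E[p_K(1-p_K)]\le(2a+2)\eta^2.$$
Each of the $K+2=O(L^2)$ terms in (7) is therefore at most $C(\delta P_\epsilon+\eta)$.

*Cost.* A pilot in generation $k$ has conditional expected length at most $\min\{2/r_k,N\}\le3/(r_k+\eta)$. For the root, $\mathbb Er_0\ge\alpha$ and $\operatorname{Var}r_0\le\eta/4$. Chebyshev's inequality bounds its expected pilot length by $6/\alpha+3/\alpha^2$.

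Along a trajectory, the mean numbers of children multiply to $\nu_k$ at generation $k+1$. By Lemma 2, the expected number of pilot runs in that generation is at most
$$3e^2\,\mathbb E\frac{\nu_k}{r_k+\eta}.$$
The expected number of particles created in it is $\mathbb E\nu_k$, which obeys the same bound. This also covers the leaves. By (6),
$$\mathbb E\frac{\nu_k}{r_k+\eta}\le1+\mathbb E\frac{\sigma\mathbf 1\{T\le z\}}{(z-T+\epsilon)(r_k+\eta)}.$$

The event $\{T\le z-\sigma\}$ contributes at most $\mathbb E[r_k/(r_k+\eta)]\le1$ to the last expectation. On $\{z-\sigma<T\le z\}$, use
$$\frac1{r_k+\eta}\le1+\int_0^1\frac{\mathbf 1\{r_k\le p\}}{(p+\eta)^2}\,dp.$$
By (4), the contribution of this event is at most
$$a\int_0^\sigma\frac{dx}{x+\epsilon}\,\Big(1+\int_0^1\frac{p\,dp}{(p+\eta)^2}\Big)\le CL^2.$$
Summing over $O(L^2)$ generations proves the cost bound. ∎

**Proof of Theorem 2**

Theorem 1 and (A.4) give $\mathbb E\widehat P_h/\epsilon=\mathbb ED(z-\epsilon U)=\mathbb EG(z-\epsilon U)$. Hence (1) is unbiased, and its cost follows from Theorem 1.

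By (A.4), the correction $G(z)-G(z-\epsilon U)$ has second moment at most $(M\sigma)^{-2}$. Theorem 1 gives
$$\mathbb E(\widehat P_h/\epsilon)^2\le C\log^2M\,\Big(\frac{P_\epsilon}{\epsilon\sigma}+\frac1{M\sigma^2}\Big).$$
The first bound follows from $P_\epsilon/\epsilon\le a/\sigma$. When $h\equiv1$, the bound on the correction also gives $P_\epsilon/\epsilon\le f(z)+1/(M\sigma)$, which proves (2). ∎

**Proof of Corollary 1**

Here $c$ and $C$ depend only on the parameter set. The numbers $\rho_e(0+)$ and the fourth moments of $(\log\rho_e)'(Y_e)$ are uniformly bounded, so (3) implies $f\le Cn$. Since $\mathbb ET\le Cn$, we also have $q_{7/8}\le Cn$. For $z\in[q_{1/4},q_{3/4}]$, these bounds and the concavity of $\log F$ give
$$\frac cn\le\sigma\le Cn,\qquad f(z)\ge F(z)\,\frac{\log(7/8)-\log F(z)}{q_{7/8}-z}\ge\frac cn.$$

Condition (A.2) holds with $\alpha=1/16$, and both moments in (A.3) are at most $Cn$. Each $T_e$ is convex and at most $T$, so Lemma 1 applies to it as well. Cauchy–Schwarz then yields
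$$\mathbb E(G(z)-G(y))^2\le Cn^2\sqrt{(z-y)/\sigma}.$$

Thus a sufficiently large $M=Cn^2$ satisfies (A.3), (A.4) and $M\ge1/(\sigma f(z))$. By (2), $\mathbb E\widehat D^2\le C\log^2n\,f(z)/\sigma$. Substituting $du=f(z)\,dz$, we obtain
$$\mathcal R(\widehat D)\le C\log^2n\int_{q_{1/4}}^{q_{3/4}}\frac{dz}{z-z_0}\le C\log^3n.\qquad∎$$

**Proof of Theorem 3**

Let $\mathcal D$ be generated by the differences $Y_e-Y_{e'}$, where $e$ and $e'$ belong to the same stage and lie outside $S$. We claim that, for bounded $\mathcal D$-measurable $\psi$ and every interval $J\subseteq I:=[q_{1/4},q_{3/4}]$,
$$\mathbb E[\psi\mathbf 1\{T\in J\}]=\int_J\mathbb E[\psi G(y)]\,dy.\tag{8}$$
For class (i), this follows from conditional unbiasedness. For class (ii), each generating difference is a difference of two path lengths. Hence $\psi$ is a function of $g$ that is unchanged by the shift $g-\theta\mathbf 1$. Taking $\varphi(g)=\psi\mathbf 1\{T\le y\}$ shows that $\mathbb E[\psi\mathbf 1\{T\le y\}]$ has the bounded derivative $\mathbb E[\psi G(y)]$, which proves (8).

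Next we bound $v=\mathbb E\operatorname{Var}(T\mid\mathcal D)$. The completion time is the sum of the independent stage maxima, so $v$ is a sum over stages. Consider a stage with $j$ arcs in $S$. Its maximum is distributed as a sum of independent exponential variables with rates $1,\dots,\ell$. If $j>\ell/2$, its contribution is therefore at most $\pi^2/6\le4j/\ell$.

If $j\le\ell/2$, let $Y^+$ and $Y^-$ be the largest and smallest durations in the stage outside $S$. The difference $Y^+-Y^-$ is $\mathcal D$-measurable. The stage maximum exceeds it by
$$Y^-+\max_e(Y_e-Y^+)_+,$$
where $e$ ranges over the stage's arcs in $S$, and an empty maximum is zero. We have $\mathbb E(Y^-)^2\le8/\ell^2$. By the memoryless property,
$$\mathbb E(Y_e-Y^+)_+^2=\frac2{\ell-j+1}\le\frac4\ell.$$
The stage contributes at most $16/\ell^2+8j/\ell$. Summing gives $v\le\bar v:=16(k+1)/\ell$.

Put $\bar T=\mathbb E[T\mid\mathcal D]$. We may assume that $\int_I\mathbb EG(y)^2dy$ is finite. Identity (8) then extends from rectangles to jointly measurable sets. Chebyshev's inequality and Cauchy–Schwarz give
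$$\begin{aligned}\frac14&\le\mathbb P\big(T\in I,\ |T-\bar T|\le2\sqrt{\bar v}\big)\\&=\mathbb E\int_I\mathbf 1\{|y-\bar T|\le2\sqrt{\bar v}\}\,G(y)\,dy\le\Big(4\sqrt{\bar v}\int_I\mathbb EG(y)^2dy\Big)^{1/2}.\end{aligned}$$

Finally, $T$ is distributed as a gamma variable of shape $\ell$ and rate one plus an independent variable. Stirling's inequality gives $f\le\ell^{-1/2}$. Therefore
$$\mathcal R(G)=\int_I\frac{\mathbb EG(y)^2}{f(y)}\,dy\ge\frac{\sqrt\ell}{64\sqrt{\bar v}}=\frac1{256}\sqrt{\frac n{k+1}}.\qquad∎$$

**Proof of Theorem 4**

Let $n=4m$, and let $X_0,\dots,X_n$ be independent with the log-concave Gumbel density $\exp(-x-e^{-x})$. For $S\subseteq\{1,\dots,n\}$, put
$$T_S(x)=\max_{j\in S\cup\{0\}}x_j,\qquad z=\log(4n),\qquad\lambda=\frac{|S|+1}{4n}\le\frac12.$$
Then $F_S(z-1)=e^{-e\lambda}>1/4$ and $f_S(z)=\lambda e^{-\lambda}$. Shifting all inputs gives the common GLR weight $w=\sum_{j=0}^n(e^{-X_j}-1)$, with $\mathbb Ew^4=O(n^2)$. Since $|\nabla T_S|=1$ almost everywhere, the conditions hold with $M=O(\sqrt n)$.

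Choose $S$ by independent fair coin tosses. To answer a query at $x$, inspect the indices in decreasing order of $x_j$ until reaching a member of $S\cup\{0\}$, and reveal every coin inspected. This determines $T_S(x)$ and reveals at most two new coins in conditional expectation.

When the algorithm stops, the number $V$ of unrevealed coins thus satisfies $\mathbb EV\ge n-2m=n/2$. Given everything revealed, these coins remain independent and fair, so the conditional variance of $\lambda$ is $V/(64n^2)$. The function $\lambda e^{-\lambda}$ has derivative at least $1/4$ on $[0,1/2]$. The mean squared error, averaged over $S$, is consequently at least
$$\frac1{16}\cdot\frac{\mathbb EV}{64n^2}\ge\frac1{2048n}=\frac{2^{-13}}m.\qquad∎$$
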